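\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\anorm}[1]{|\!|\!| #1 |\!|\!|}
\newcommand{\avg}[1]{\langle #1 \rangle}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Z}{\mathcal{Z}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Bulk Fluctuations of Random Laplacian Spectra]{Bulk Fluctuations of the Laplacian Spectrum of a Random Graph with Polynomial Degree}
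\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the bulk fluctuations of the Laplacian and signless Laplacian spectra of the Erd\H{o}s-R\'enyi-Gilbert graph $\mathcal{G}(n,p)$ when $np(1-p)$ is at least a fixed positive power of $n$. A smooth, compactly supported linear statistic is asymptotically normal on every scale $\eta\to0$ with $\eta\geq n^{-1+\tau}$, $\tau>0$. Its variance is that of the Gaussian orthogonal ensemble plus a term of order $n\eta^{2r+2}$ produced by the vertex degrees, where $r$ is the order of the first non-vanishing moment of the test function. We also prove that bulk eigenvalue counts follow a random analytic density to within $n^{\epsilon}$, and that for fixed $p$ the degree sequence alone determines them to this accuracy. Limit theorems follow for sums of i.i.d.\ random variables weighted by the centered bulk eigenvalues.
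\end{abstract}

\maketitle

\section{Introduction}

A sum of $n$ independent random variables typically fluctuates on the scale $\sqrt n$. A sum $\sum_k f(\lambda_k)$ over the eigenvalues of a classical random matrix is far more rigid. Johansson \cite{Johansson} proved for invariant ensembles that it is asymptotically normal with no normalization at all. For Wigner matrices the same holds on every mesoscopic scale \cite{BK,HK}.

The Laplacian $D-A$ of a random graph contains both kinds of randomness. Its diagonal consists of nearly independent degrees, and its off-diagonal part is essentially a Wigner matrix. After centering, the two parts have the same size, and the first is a function of the second. The limiting spectral distribution was found by Bryc, Dembo and Jiang \cite{BDJ}. Huang and Landon \cite{HL} proved that finitely many neighboring bulk eigenvalues are spaced as in the Gaussian orthogonal ensemble (GOE). These results leave open how the spectrum fluctuates between the two extreme scales, and where one kind of randomness gives way to the other.

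Our starting point is the paper of Ch\'avez and Waldor \cite{CW}. They study sums $\sum_k\lambda_kX_k$ of i.i.d.\ variables weighted by the adjacency spectrum of $\mathcal G(n,p)$, which they view as graph-theoretic relatives of Johansson's sums. They ask for analogs for the Laplacian and the signless Laplacian. At first order such sums do not see the spectrum, since all eigenvalues but one are $(1+o(1))np$ and the last is $O(np)$. The substance of the question therefore lies in the fluctuations of the eigenvalues. We determine these in the bulk, for both matrices and at every polynomial sparsity.

\subsection{Notation and Terminology}

Let $A$ and $D$ be the adjacency and degree matrices of a graph drawn from $\mathcal G(n,p)$, where $p$ may depend on $n$. \emph{Throughout the paper we assume that}
\begin{equation}\label{eq:assumption}
q:=\sqrt{np(1-p)}\geq n^{\delta}\qquad\text{for some fixed }\delta>0.
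\end{equation}
Fix a sign $s$, and let $\lambda_1\leq\dots\leq\lambda_n$ be the eigenvalues of $D-sA$. Thus $s=1$ gives the Laplacian and $s=-1$ the signless Laplacian. All results hold for both. The normalized eigenvalues, the normalized degrees and the counting function are
\[
\mu_k=\frac{\lambda_k-(n-1+s)p}{q},\qquad V_i=\frac{D_{ii}-(n-1)p}{q},\qquad N(E)=\#\{k:\mu_k\leq E\}.
\]
The \emph{bulk} refers to any fixed bounded range of $E$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-C})$ for every fixed $C$.

Let $\zeta$ be a standard normal random variable. The free convolution of its law with the semicircle law has a positive density $\rho$. Its Stieltjes transform $m$ solves
\begin{equation}\label{eq:m}
m(z)=\E\frac1{\zeta-\omega(z)},\qquad \omega(z)=z+m(z).
\end{equation}
For real $E$ and $v$ put
\[
\psi_E(v)=\frac12-\frac1\pi\arctan\frac{v-\Re\omega(E)}{\Im\omega(E)}=-\frac1\pi\Im\log\big(v-\omega(E)\big).
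\]
This will turn out to be the contribution to $N(E)$ of a vertex of normalized degree $v$. The two kinds of fluctuation are described by
\begin{align*}
\mathcal C(\varphi,\chi)&=\operatorname{Cov}\big(\varphi(\zeta),\chi(\zeta)\big)+\E\varphi'(\zeta)\,\E\chi'(\zeta),\\
\Sigma(f)&=\frac1{2\pi^2}\iint\Big(\frac{f(t)-f(t')}{t-t'}\Big)^2dt\,dt'.
\end{align*}
The second is the variance of a mesoscopic linear statistic of the GOE. We write $\Z$ for the smooth centered Gaussian process with $\E\,\Z(E)\Z(E')=\mathcal C(\psi_E,\psi_{E'})$, and we put $\sigma_r(E)^2=\Var\Z^{(r+1)}(E)$.

\subsection{Statement of Results}

The first theorem is a central limit theorem on all mesoscopic scales.

\begin{theorem}\label{Main1}
Fix $E\in\mathbb R$, $\tau>0$ and a non-zero real function $f\in C_c^\infty(\mathbb R)$. Let $r\geq0$ be the least integer for which $M_r=\frac1{r!}\int t^rf(t)\,dt$ is non-zero. Suppose that $\eta\to0$ and $\eta\geq n^{-1+\tau}$, and put $Y_n=\sum_kf\big((\mu_k-E)/\eta\big)$. Then $\sigma_r(E)>0$,
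\[
\Var Y_n=(1+o(1))\Big(\Sigma(f)+n\eta^{2r+2}M_r^2\,\sigma_r(E)^2\Big),
\]
and $(Y_n-\E Y_n)/\sqrt{\Var Y_n}$ converges in distribution to a standard normal.
\end{theorem}

The GOE term dominates when $\eta\ll n^{-1/(2r+2)}$, and the degree term dominates when $\eta\gg n^{-1/(2r+2)}$. Neither the thresholds nor the constants depend on $p$. The next theorem explains this. The spectrum is as rigid as that of the GOE, up to a factor $n^\epsilon$, but around a density that is itself random.

\begin{theorem}\label{Main2}
For each $E_*\geq1$ there is a random function $\hat\rho$ with the following properties. It is holomorphic and bounded by a constant on a fixed complex neighborhood of $[-E_*,E_*]$. On this interval it is real and converges to $\rho$ uniformly in probability. Moreover:
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, w.o.p.\ all $E,E'\in[-E_*,E_*]$ satisfy
\[
\Big|N(E')-N(E)-n\int_E^{E'}\hat\rho(t)\,dt\Big|\leq n^\epsilon .
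\]
\item[(b)] Fix $|E|<E_*$, $\tau>0$ and a real $f\in C_c^\infty(\mathbb R)$. If $n^{-1+\tau}\leq\eta\leq n^{-\tau}$, then
\[
\sum_kf\Big(\frac{\mu_k-E}\eta\Big)-n\int f\Big(\frac{t-E}\eta\Big)\hat\rho(t)\,dt
\]
converges in distribution to a normal with mean zero and variance $\Sigma(f)$.
\end{enumerate}
\end{theorem}

The function $\hat\rho$ is obtained from the explicit system of equations \eqref{eq:Phi}. To leading order its randomness comes from the degrees.

\begin{theorem}\label{Main3}
For every $E_*\geq1$ and $\epsilon>0$, w.o.p.
\[
\sup_{|E|\leq E_*}\Big|N(E)-\E N(E)-\sum_{i=1}^n\big(\psi_E(V_i)-\E\psi_E(V_i)\big)\Big|\leq\frac{n^\epsilon}{\sqrt{p(1-p)}}.
\]
\end{theorem}

The last theorem treats individual eigenvalues and weighted sums. For $0<t<1$ define $E_t$ by $\int_{-\infty}^{E_t}\rho=t$, and put $\mathcal W(t)=-\Z(E_t)/\rho(E_t)$.

\begin{theorem}\label{Main4}
Let $I\subset(0,1)$ be a compact interval. The process
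\[
t\mapsto\frac{\lambda_{\lceil nt\rceil}-\E\lambda_{\lceil nt\rceil}}{\sqrt{p(1-p)}},\qquad t\in I,
\]
converges in distribution to $\mathcal W$ in the uniform norm. Let $X_1,X_2,\dots\sim X$ be i.i.d.\ with finite variance $\sigma^2$ and independent of the graph, and put $Z_n=q^{-1}\sum_{k/n\in I}(\lambda_k-\E\lambda_k)X_k$.
\begin{enumerate}
\item[(a)] $Z_n/\sqrt n$ converges in distribution to $(\E X)\int_I\mathcal W$.
\item[(b)] If $\E X=0$, then $Z_n$ converges in distribution to $\sigma\big(\int_I\mathcal W^2\big)^{1/2}\zeta$, with $\zeta$ independent of $\mathcal W$.
\end{enumerate}
\end{theorem}

The closest earlier work is that of Huang and Landon \cite{HL} on the Laplacian. Their rigidity estimate locates bulk eigenvalues to within $n^\epsilon/q$, which corresponds to an error $n^{1+\epsilon}/q$ in the counting function. This always exceeds $\sqrt n$, and it is nearly $n$ when $\delta$ is small. The extreme eigenvalues of Laplacian random matrices are studied in \cite{CLO1,CLO2}. Mesoscopic central limit theorems are known for deformed Wigner matrices \cite{LSX} and for correlated mean-field matrices \cite{EL}. The Laplacian lies outside both classes, and we know of no earlier mesoscopic limit theorem for it. A crossover governed by vanishing moments was discovered by Duits and Johansson \cite{DJ}, using determinantal formulas, for the sum of a Gaussian unitary matrix and an independent random diagonal matrix. Random centerings appear in work on sparse adjacency matrices \cite{HLY,He,HY}.

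Our proof uses the cumulant expansion \cite{KKP,LP} and recursive moment estimates \cite{LS,HKR}. In a sparse graph this expansion normally produces a new correction at each order in $1/q$. We absorb all of them at once by comparing the diagonal of the resolvent with the solution of the equation it would satisfy on a tree. That equation is a form of the Bethe approximation \cite{AAT}, and it appears in Aomoto's work \cite{Aomoto}. The observation that makes it effective here is \eqref{eq:dU}: the error attached to a pair of vertices is reproduced, as a factor, when it is differentiated in the corresponding edge variable.

\subsection{Examples}

\begin{example}
If $\int f\neq0$, then GOE fluctuations persist in windows containing $o(\sqrt n)$ eigenvalues. If $f$ is odd and $\int tf(t)\,dt\neq0$, then they persist in windows containing $o(n^{3/4})$ eigenvalues. Both statements hold equally for $p=1/2$ and for $p=n^{-0.99}$.
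\end{example}

\begin{example}
Take $p=1/2$, so that all labeled graphs are equally likely. The count $N(E)$ fluctuates on the scale $\sqrt n$. By Theorem \ref{Main3}, the degree sequence predicts it with error at most $n^\epsilon$ for almost every graph.
\end{example}

\subsection{Outline of the Paper}

Section \ref{S2} collects standard tools and proves a weak entrywise law for the resolvent. Section \ref{S3} solves the tree equation and gives an exact formula for its error. Section \ref{S4} bounds this error. Theorems \ref{Main2}(a) and \ref{Main3} are proved in Section \ref{S5}, Theorems \ref{Main2}(b) and \ref{Main1} in Section \ref{S6}, and Theorem \ref{Main4} in Section \ref{S7}. We end with open questions.

\section{Random Matrix Prerequisites}\label{S2}

Vectors are multiplied entrywise and are identified with diagonal matrices when convenient. We write $\avg v=n^{-1}\sum_av_a$ and $\one=(1,\dots,1)^T$. The Euclidean norm and its operator norm are denoted $\norm\cdot$. The maximum norm and its operator norm are denoted $\norm\cdot_\infty$.

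Both $X\lesssim Y$ and $X=\tO(Y)$ mean $|X|\leq(\log n)^CY$ for large $n$. Constants may depend on fixed parameters, including the order of a moment or of a derivative. We write $X\prec Y$ if $|X|\leq n^\epsilon Y$ w.o.p.\ for every $\epsilon>0$.

\subsection{The Limiting Law}

The function $m$ extends continuously to the closed upper half-plane, where $\Im m>0$; see \cite{Biane} and \cite[Lem.~3.4]{HL}. Put $\beta=\E(\zeta-\omega)^{-2}$. Taking imaginary parts in \eqref{eq:m} gives
\[
|\beta|<\E|\zeta-\omega|^{-2}=\Im m/\Im\omega\leq1.
\]
Since $z=\omega-\E(\zeta-\omega)^{-1}$, the inverse function theorem continues $\omega$ across the real axis. Differentiation and Gaussian integration by parts give
\begin{equation}\label{eq:beta}
\omega'=\frac1{1-\beta},\qquad 1+\omega m=-\beta.
\end{equation}
Fix $E_*\geq1$. Choose $\nu>0$ so that $\omega$ is holomorphic, $\Im\omega\geq\nu$ and $|\beta|\leq1-\nu$ near the rectangle
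\[
\mathcal D=\{z:\ |\Re z|\leq E_*+3,\ -\nu\leq\Im z\leq3\}.
\]

\subsection{The Resolvent}

Put $w_{ij}=s(A_{ij}-p)/q$ for $i\neq j$, and $w_{ii}=0$. For $i<j$ these variables are i.i.d.\ and centered, with variance $1/n$ and $|w_{ij}|\leq1/q$. Let $W=(w_{ij})$, $S=(w_{ij}^2)$, $\Pi=\one\one^T/n$ and $\theta=np/q\geq q$. Then $V=sW\one$, and the $\mu_k$ are the eigenvalues of
\[
H=\operatorname{diag}(V)-W-s\theta\Pi .
\]
We regard these objects as functions of the real variables $w=(w_{ij})_{i<j}$, and we write $\partial_{ij}=\partial/\partial w_{ij}$. Define
\[
G=(H-z)^{-1},\qquad\gamma_a=G_{aa},\qquad g_a=\frac1{V_a-\omega(z)}.
\]
With $\xi=e_i-se_j$ we have $\partial_{ij}H=s\xi\xi^T$. Hence, for $l\geq1$,
\begin{equation}\label{eq:dG}
\partial_{ij}^lG=(-s)^l\,l!\,(\xi^TG\xi)^{l-1}G\xi\xi^TG.
\end{equation}
We often use the Ward identity $\sum_b|G_{ab}|^2=\Im\gamma_a/\Im z$. The rank one part of $H$ is handled by applying $G$ to $(H-z)\one$, which gives
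\begin{equation}\label{eq:rankone}
s\theta\,G\one=Gu-\one,\qquad u=(1-s)V-z\one .
\end{equation}

\subsection{Two Probabilistic Tools}

The cumulants of $w_{ij}$ satisfy $\kappa_2=1/n$ and $|\kappa_{l+1}|\leq C_ln^{-1}q^{1-l}$. The cumulant expansion \cite{KKP,LP} states that for smooth $\varphi$ and fixed $\ell$,
\begin{equation}\label{eq:cumulant}
\E\,w_{ij}\varphi(w_{ij})=\sum_{l=1}^{\ell}\frac{\kappa_{l+1}}{l!}\E\varphi^{(l)}(w_{ij})+O\Big(\frac1{nq^{\ell}}\sup_{|t|\leq1/q}|\varphi^{(\ell+1)}(t)|\Big).
\end{equation}

Let $Y^{ij}$ be obtained from $Y=Y(w)$ by resampling $w_{ij}$, and let $\E'$ average over the new variable. The moment form of the Efron-Stein inequality \cite{BBLM} states that for $k\geq2$,
\begin{equation}\label{eq:ES}
\norm{Y-\E Y}_{L^k}\leq C_k\Big\|\Big(\sum_{i<j}\E'|Y-Y^{ij}|^2\Big)^{1/2}\Big\|_{L^k}.
\end{equation}
A \emph{segment} through $w$ is obtained by letting one coordinate range over $[-1/q,1/q]$. If $|\partial_{ij}Y|\leq\alpha$ along the segments, then the right side of \eqref{eq:ES} is $O(\alpha\sqrt n)$.

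We apply both tools to functions that are always bounded by a power of $n$, but whose smoothness and derivative bounds along segments hold only w.o.p. In that case \eqref{eq:cumulant} is applied conditionally on the other coordinates, on the event that the bounds hold along the whole segment. The complementary event contributes $O(n^{-C})$ for every $C$, and we omit it. In every application the supremum in \eqref{eq:cumulant} is at most $C_\ell n^Cq^{\ell/2}$, with $C$ independent of $\ell$. We take $\ell$ so large that the remainder is negligible as well.

\subsection{Typical Graphs}

For $\lambda\in\{1,2\}$ let $\Omega_\lambda$ be the open set of all $w$ such that
\begin{gather*}
\max|w_{ij}|<2\lambda/q,\qquad\norm S_\infty<2\lambda,\qquad\norm V_\infty+\norm W<\lambda\log n,\\
\norm{S-\Pi}+\max_{z\in\mathcal D}\big(\norm{Sg-m\one}_\infty+\norm{Sg^2-\beta\one}_\infty\big)<\lambda q^{-1}\log n.
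\end{gather*}
On $\Omega_2$ we have $|g_a|\leq1/\nu$, $1/g_a\lesssim1$, and
\begin{equation}\label{eq:avg}
\avg g=m+\tO(1/q),\qquad\avg{g^2}=\beta+\tO(1/q).
\end{equation}

\begin{lemma}\label{L:Omega}
W.o.p.\ $w\in\Omega_1$, and all segments through $w$ lie in $\Omega_2$.
\end{lemma}

\begin{proof}
The bounds that do not involve $g$ follow from the scalar and matrix Bernstein inequalities \cite{Tropp}. For the others, consider $\sum_bw_{ab}^2\varphi(V_b)$ with $\varphi(v)=(v-\omega)^{-k}$ and $k\in\{1,2\}$. Replacing $V_b$ by $V_b-sw_{ab}$ costs $O(1/q)$ and makes these numbers independent of row $a$. By Bernstein's inequality, the sum is then w.o.p.\ within $c\,q^{-1}\log n$ of $\avg{\varphi(V)}$, for any fixed $c>0$.

Each variable changes $\avg{\varphi(V)}$ by $O(1/(nq))$, so McDiarmid's inequality concentrates this average to the same accuracy. Lindeberg's replacement gives $\E\varphi(V_1)=\E\varphi(\zeta)+O(1/q)$. A net makes these estimates uniform in $z$. Finally, moving along a segment changes each quantity in the definition of $\Omega_\lambda$ by $O(1/q)$, and keeps $\max|w_{ij}|\leq1/q$.
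\end{proof}

For the Laplacian, a sharper entrywise law is given in \cite[Thm.~2.5]{HL}. We prove the weak form that we need for both signs, using the multiscale bootstrap of \cite{BKY}.

\begin{lemma}\label{L:entry}
For each $\tau>0$ there is $c\in(0,\delta/2)$ such that w.o.p.
\begin{equation}\label{eq:entry}
\max_{a,b}|G_{ab}-\delta_{ab}g_a|<n^{-c}\qquad\text{for all }z\in\mathcal D\text{ with }\Im z\geq n^{-1+\tau}.
\end{equation}
For $\Im z\geq2$ the left side is $\prec1/q$, uniformly in $z\in\mathcal D$.
\end{lemma}

\begin{proof}
Put $\mathcal E_{ab}=(V_a-z-\avg\gamma)G_{ab}-\delta_{ab}$. The identity $(H-z)G=I$ and \eqref{eq:rankone} give
\begin{equation}\label{eq:calE}
\mathcal E_{ab}=\sum_jw_{aj}G_{jb}-\avg\gamma G_{ab}+\frac1n(Gu-\one)_b.
\end{equation}
The estimates below extend from fixed $z$ to all $z$ by a net.

\emph{Step 1: $\Im z\geq2$.} Let $v$ be row $a$ of $W$, and let $\widetilde H,\widetilde G$ be obtained by setting $v=0$. Then
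\[
H-\widetilde H=s\operatorname{diag}(v)+V_ae_ae_a^T-e_av^T-ve_a^T.
\]
Hoeffding's inequality gives $v^T\widetilde Ge_b\prec1/q$ for every $b$. Applying \eqref{eq:ES} to the variables $v$ gives $v^T\widetilde Gv-n^{-1}\tr\widetilde G\prec1/q$, because the sum in \eqref{eq:ES} is at most $Cq^{-2}(1+\norm v^2)$. Also $n^{-1}\tr\widetilde G=\avg\gamma+O(1/q)$, since $H-\widetilde H$ is the sum of a matrix of norm at most $1/q$ and a matrix of rank at most two. Inserting $G=\widetilde G-\widetilde G(H-\widetilde H)G$ into the first term of \eqref{eq:calE} now gives $\mathcal E_{ab}\prec1/q$.

The map $t\mapsto\avg{(V-z-t)^{-1}}$ is $\frac14$-Lipschitz on the upper half-plane. It moves each of $\avg\gamma$ and $m$ by an amount $\prec1/q$. Hence $\avg\gamma-m\prec1/q$, and the last claim follows from the definition of $\mathcal E$.

\emph{Step 2: descent.} Fix $\epsilon>0$ small in terms of $\tau$ and $\delta$, and put $\Lambda=n^{2\epsilon}$. Suppose that \eqref{eq:entry} is known for $\Im z\geq y_0$, and let $\Im z\geq\max(y_0n^{-\epsilon},n^{-1+\tau})$. The Ward identity gives $|\partial_zG_{ab}|\leq\max_j|\gamma_j|/\Im z$, so $\max|G_{ab}|\leq Cn^\epsilon$. By the Sherman-Morrison formula, $\max|G_{ab}|\leq\Lambda$ along all segments. Consequently
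\[
\frac1n\sum_j|G_{jb}|\leq\Lambda n^{-\tau/2},\qquad|\partial_{aj}^lG_{jb}|\leq C_l\Lambda^{l+1},\qquad|\partial_{aj}^l\mathcal E_{ab}|\leq C_l\Lambda^{l+2}.
\]
Write one factor of $|\mathcal E_{ab}|^{2k}$ in the form \eqref{eq:calE}, and apply \eqref{eq:cumulant}. We have
\[
\partial_{aj}G_{jb}=\gamma_jG_{ab}+O\big(\Lambda(|G_{ja}|+|G_{jb}|)\big),
\]
and the first term on the right cancels $\avg\gamma G_{ab}$. Put $\alpha=\Lambda^3(n^{-\tau/4}+q^{-1/3})$. The remaining terms with $l=1$ and the last term of \eqref{eq:calE} contribute at most $C\alpha\E|\mathcal E_{ab}|^{2k-1}+C\alpha^2\E|\mathcal E_{ab}|^{2k-2}$. A term with $l\geq2$ in which $t\leq l$ factors $\mathcal E_{ab}$ or $\overline{\mathcal E_{ab}}$ are differentiated is at most
\[
Cq^{1-l}\Lambda^{l+1+2t}\E|\mathcal E_{ab}|^{2k-1-t}\leq C\alpha^{t+1}\E|\mathcal E_{ab}|^{2k-1-t}.
\]
Young's inequality gives $\mathcal E_{ab}\prec\alpha$. Thus $|\mathcal E_{ab}|\leq n^{-2c}$ w.o.p., for some $c\in(0,\delta/2)$ depending only on $\tau$ and $\delta$.

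While $d=\avg\gamma-m$ is smaller than a small constant, averaging the identity $\gamma_a=(1+\mathcal E_{aa})/(V_a-\omega-d)$ gives $(1-\beta)d=O(|d|^2+n^{-2c})$. Continuity in $\Im z$ shows that $d=O(n^{-2c})$, which gives \eqref{eq:entry} in the larger range. A bounded number of such steps completes the proof.
\end{proof}

Given $\tau$, call $w$ \emph{typical} if $w\in\Omega_2$ and \eqref{eq:entry} holds with $2n^{-c}$ in place of $n^{-c}$. This is an open condition. Along a segment through a typical point, the entries of $G$ change by $O(1/q)$. Hence w.o.p.\ all segments through $w$ consist of typical points.

\section{The Tree Equation and a Computational Lemma}\label{S3}

For bounded $t$ and small $w\in\mathbb R$, let
\[
\mathsf c(w,t)=\frac{2wt}{1+\sqrt{1+4w^2t}}=wt-w^3t^2+\cdots
\]
be the small root of $\mathsf c=w(t-\mathsf c^2)$. If the off-diagonal entries of a symmetric matrix are $-w_{ab}$ and are supported on a tree, then its resolvent satisfies $G_{ab}=w_{ab}(G_{aa}G_{bb}-G_{ab}^2)$ on every edge. This motivates the following map, defined for $v\in\mathbb C^n$ near $g$:
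\begin{equation}\label{eq:Phi}
\Phi_a(v)=V_a-z-\frac1{v_a}\Big(1+\sum_bw_{ab}\,\mathsf c(w_{ab},v_av_b)\Big).
\end{equation}
Its Jacobian $\J(v)$ is a symmetric matrix. Put $\J_0=\operatorname{diag}(g^{-2})-S$. On $\Omega_2$, whenever $\norm{v-g}_\infty$ is at most a negative power of $n$,
\begin{equation}\label{eq:J}
\norm{\J(v)-\J_0}_\infty\lesssim\norm{v-g}_\infty+q^{-2}.
\end{equation}

\begin{lemma}\label{L:tree}
Let $w\in\Omega_2$ and $z\in\mathcal D$. Then
\begin{equation}\label{eq:J0}
\norm{\J_0^{-1}}_\infty\leq C,\qquad\norm{\J_0^{-1}\one-\omega'g^2}_\infty\lesssim1/q.
\end{equation}
There is a unique $\hat g$ with $\Phi(\hat g)=0$ and $\norm{\hat g-g}_\infty\leq q^{-1/2}$. It is holomorphic in $z$ and smooth in $w$. It satisfies $\norm{\hat g-g}_\infty\lesssim1/q$ and
\begin{equation}\label{eq:dmhat}
\partial_{ij}\sum_a\hat g_a=-s\,\partial_z(g_i+g_j)+\tO(1/q).
\end{equation}
\end{lemma}

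\begin{proof}
Put $B=\operatorname{diag}(g^2)(S-\Pi)$, so that $\norm B_\infty\leq C$ and $\norm B\lesssim1/q$. For $k=\lceil1/\delta\rceil$ we have $\norm{B^k}_\infty\leq\sqrt n\,\norm B^k\leq1/2$. Hence $\norm{(I-B)^{-1}}_\infty\leq C$. The matrix $\operatorname{diag}(g^2)\J_0=I-B-\operatorname{diag}(g^2)\Pi$ is a rank one perturbation of $I-B$. Its Sherman-Morrison denominator is
\[
1-\avg{(I-B)^{-1}g^2}=1-\beta+\tO(1/q).
\]
This proves the first bound in \eqref{eq:J0}. The second holds because $\J_0(\omega'g^2)=\omega'(\one-Sg^2)=\one+\tO(1/q)$.

Next, $\Phi(g)=m\one-Sg+O(q^{-2})=\tO(1/q)$. By \eqref{eq:J}, the map $v\mapsto v-\J_0^{-1}\Phi(v)$ is a contraction of the stated ball. This gives $\hat g$ and its distance from $g$. The implicit function theorem gives its regularity, together with
\[
\partial_z\hat g=\J(\hat g)^{-1}\one,\qquad\partial_{ij}\hat g=-\J(\hat g)^{-1}(\partial_{ij}\Phi)(\hat g).
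\]
The vector $(\partial_{ij}\Phi)(\hat g)$ is supported on $\{i,j\}$, where it equals $s+O(|w_{ij}|)$. By the symmetry of $\J$,
\begin{equation}\label{eq:dmhat2}
\partial_{ij}\sum_a\hat g_a=-\sum_{a\in\{i,j\}}\partial_z\hat g_a\,(\partial_{ij}\Phi_a)(\hat g).
\end{equation}
Since $\partial_zg=\omega'g^2$, \eqref{eq:dmhat} follows from \eqref{eq:J} and \eqref{eq:J0}.
\end{proof}

Outside $\Omega_2$ we set $\hat g=g$. Define
\[
\hat m=\avg{\hat g},\qquad\hat\rho(z)=\frac{\hat m(z)-\overline{\hat m(\bar z)}}{2\pi i},\qquad R(z)=\tr G(z)-n\hat m(z).
\]
By Lemma \ref{L:tree} and \eqref{eq:avg}, $\hat\rho$ has the analytic and convergence properties stated in Theorem \ref{Main2}.

Now let $w$ be typical, and let $z\in\mathcal D$ with $\Im z\geq n^{-1+\tau}$. Put
\[
\bar\J=\int_0^1\J\big(\hat g+t(\gamma-\hat g)\big)\,dt,\qquad x=\bar\J^{-1}\one,\qquad h=x/\gamma,
\]
and for $i\neq j$ put
\[
U_{ij}=G_{ij}-\mathsf c(w_{ij},\gamma_i\gamma_j).
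\]
When $w$ is not typical we set $h$ and $U$ equal to zero. For typical $w$, \eqref{eq:J} and \eqref{eq:J0} give
\begin{equation}\label{eq:h}
\norm{\bar\J^{-1}}_\infty\leq C,\qquad\norm{h-\omega'g}_\infty\lesssim n^{-c}.
\end{equation}

\begin{lemma}\label{L:exact}
For typical $w$ and $z$ as above,
\begin{align}
R&=\sum_{i\neq j}w_{ij}h_iU_{ij}+\frac1nh^T(Gu-\one),\label{eq:R}\\
\partial_{ij}U_{ij}&=P_{ij}U_{ij}.\label{eq:dU}
\end{align}
Here $P_{ij}$ is a convergent power series in $w_{ij}$ whose coefficients are polynomials in $\gamma_i,\gamma_j,G_{ij}$, and
\begin{equation}\label{eq:P}
P_{ij}=-s\gamma_i-s\gamma_j+G_{ij}+O(|w_{ij}|).
\end{equation}
\end{lemma}

\begin{proof}
The diagonal of $(H-z)G=I$ and \eqref{eq:rankone} give
\[
\gamma_i\Phi_i(\gamma)=\sum_{j\neq i}w_{ij}U_{ij}+\frac1n(Gu-\one)_i.
\]
On the other hand, $\Phi(\gamma)=\bar\J(\gamma-\hat g)$, so $R=x^T\Phi(\gamma)$. This is \eqref{eq:R}.

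Put $\Delta=\gamma_i\gamma_j-G_{ij}^2$. From \eqref{eq:dG} one computes
\[
\partial_{ij}\Delta=-s(\xi^TG\xi)\Delta,\qquad\partial_{ij}G_{ij}=\Delta-s(\xi^TG\xi)G_{ij}.
\]
Thus $Q=G_{ij}-w_{ij}\Delta$ satisfies $\partial_{ij}Q=-s(\xi^TG\xi)Q$. The quadratic equation for $\mathsf c=\mathsf c(w_{ij},\gamma_i\gamma_j)$ shows that $Q=U_{ij}\big(1+w_{ij}(G_{ij}+\mathsf c)\big)$. Hence \eqref{eq:dU} holds with
\[
P_{ij}=-s\,\xi^TG\xi-\partial_{ij}\log\big(1+w_{ij}(G_{ij}+\mathsf c)\big),
\]
which has the stated form.
\end{proof}

\section{Asymptotics for the Trace of the Resolvent}\label{S4}

By \eqref{eq:dU}, every term in the cumulant expansion of \eqref{eq:R} keeps a factor $U_{ij}$. We now show that the coefficient of this factor always allows a good bound on the sum over $i$ and $j$. The pointwise estimates in this section concern typical $w$.

\subsection{Regular Arrays}

Fix $0<y\leq3$. For an array $K=(K_{ij})_{i\neq j}$ define
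\[
\anorm K_y=\inf\Big\{\sum_\alpha\norm{a^\alpha}_\infty\norm{b^\alpha}_\infty+\max_{i\neq j}|K'_{ij}|+\Big(\frac yn\sum_{i\neq j}|K'_{ij}|^2\Big)^{1/2}\Big\},
\]
where the infimum is over all decompositions $K_{ij}=\sum_\alpha a_i^\alpha b_j^\alpha+K'_{ij}$. This norm dominates $\max|K_{ij}|$. It is invariant under transposition and conjugation, and it is submultiplicative for the entrywise product. Also
\begin{equation}\label{eq:monotone}
\anorm K_y\leq\anorm K_{y'}\leq(y'/y)^{1/2}\anorm K_y\qquad(y\leq y').
\end{equation}
Call $K$ \emph{regular} if $\anorm K_y\lesssim1$. The arrays $a_i$ and $a_j$ are regular when $\norm a_\infty\lesssim1$, and so is any array that is $\tO(|w_{ij}|)$. If $\Im z=y\geq n^{-1+\tau}$, then the Ward identity and $\norm G\leq1/y$ show that $G_{ij}$ and $y\,\xi^TG^2\xi$ are regular.

\begin{lemma}\label{L:dual}
If $z\in\mathcal D$ and $\Im z=y\geq n^{-1+\tau}$, then every array $K$ satisfies
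\[
\frac1n\sum_{i\neq j}K_{ij}U_{ij}\lesssim\frac{\anorm K_y}y,\qquad\frac1n\sum_{i\neq j}K_{ij}(G_{ij}-U_{ij})\lesssim\frac{\anorm K_y}{\sqrt y}.
\]
\end{lemma}

\begin{proof}
For any matrix $B$ the definition gives
\[
\Big|\sum_{i\neq j}K_{ij}B_{ij}\Big|\leq\Big(2n\norm B+\sqrt{n/y}\,\norm B_{\mathrm{HS}}\Big)\anorm K_y.
\]
The factor in parentheses is $\tO(n/y)$ for $B=G$ and $\tO(n/\sqrt y)$ for $B=W$. Finally, $G_{ij}-U_{ij}$ is $w_{ij}$ times the regular array $\gamma_i\gamma_j+O(|w_{ij}|)$.
\end{proof}

\begin{lemma}\label{L:regular}
Fix $l\geq1$ and let $z\in\mathcal D$.
\begin{enumerate}
\item[(a)] The array $\partial_{ij}^l(n\hat m)$ is regular, for any $0<y\leq3$.
\item[(b)] If $\Im z=y\geq n^{-1+\tau}$, then $y\,\partial_{ij}^l\tr G$ is regular, and $\partial_{ij}^l(h_iU_{ij})=K_{ij}U_{ij}$ for a regular array $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We need a version of regularity with a third index. Call a family $Z_{ijb}$, with $i\neq j$ and $1\leq b\leq n$, \emph{regular} if each of $Z_{ijb}$ and $Z_{jib}$ can be written as
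\[
\sum_\alpha K^\alpha_{ij}\,a^\alpha_{ib}+Z'_{ijb}.
\]
Here the number of terms is bounded, the arrays $K^\alpha$ are regular, $a^\alpha_{ib}\lesssim1$, $Z'_{ijb}\lesssim1$, and $\sum_j|Z'_{ijb}|^2\lesssim1/y$ for all $i,b$. The following rules hold.
\begin{enumerate}
\item[(i)] Regular arrays, vectors $v_b\lesssim1$, and $\delta_{bi},\delta_{bj}$ are regular families. In case (b), so are $G_{bi}$ and $G_{bj}$.
\item[(ii)] Sums and products of regular families are regular.
\item[(iii)] If $Z$ is regular and $B$ is a matrix independent of $(i,j)$ with $\norm B_\infty\lesssim1$, then $\sum_{b'}B_{bb'}Z_{ijb'}$ is regular.
\item[(iv)] If $Z$ is regular, then the arrays $Z_{iji}$ and $Z_{ijj}$ are regular.
\end{enumerate}
Rule (i) uses the Ward identity, and rule (iii) uses Minkowski's inequality. The others follow directly from the definition.

Call a vector $v=v(w)$ \emph{local} if $\partial^l_{ij}v_b$ is a regular family for every fixed $l\geq0$. Clearly $V$ is local. In case (b), \eqref{eq:dG} shows that $\gamma$ is local, and then so is $1/\gamma$.

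We claim that $\hat g$, $\partial_z\hat g$ and, in case (b), $x$ are local. Taken in this order, each solves a system of the form
\begin{equation}\label{eq:system}
\Psi_0(\phi_a,v_a)+\sum_bw_{ab}^2\,\Psi_1(w_{ab},\phi_a,v_a,\phi_b,v_b)=0,\qquad1\leq a\leq n,
\end{equation}
namely $\Phi(v)=0$, $\J(\hat g)v=\one$ and $\bar\J v=\one$. In each system $\phi$ is a tuple of vectors already known to be local. The function $\Psi_0$ is a Laurent polynomial, and $\Psi_1$ is a power series in its first argument with polynomial coefficients. All their partial derivatives are $\tO(1)$ at the points concerned. The solution is bounded, and the inverse of the Jacobian in $v$ is bounded in $\norm\cdot_\infty$.

Assume that the derivatives of $v$ of order less than $l$ are regular, and apply $\partial_{ij}^l$ to \eqref{eq:system}. The terms containing $\partial^l_{ij}v$ add up to the Jacobian applied to this vector. The other terms are of two kinds.

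First, suppose that no derivative falls on an explicit $w_{ab}$. Such a term has the form $Z_{ija}\sum_bB_{ab}\widetilde Z_{ijb}$. Here $B$ is as in (iii), and $Z,\widetilde Z$ are products of derivatives of $\phi$ and of lower derivatives of $v$. This is a regular family.

Second, suppose that some derivative falls on an explicit $w_{ab}$, so that $\{a,b\}=\{i,j\}$. The term is then a product of three kinds of factor: $\delta_{ai}$ or $\delta_{aj}$, arrays covered by (iv), and a partial derivative of $w^2\Psi_1$. The last factor is a polynomial in the values of $\phi$ and $v$ at $i$ and $j$, plus $\tO(|w_{ij}|)$. It is therefore a regular array, and the term is again a regular family.

Rule (iii), applied to the inverse Jacobian, completes the induction. In particular $h=x/\gamma$ is local.

Part (a) now follows by differentiating \eqref{eq:dmhat2}, which produces only arrays of the types just described. For (b), \eqref{eq:dG} gives
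\begin{equation}\label{eq:dtr}
\partial^l_{ij}\tr G=(-s)^l\,l!\,(\xi^TG\xi)^{l-1}\,\xi^TG^2\xi .
\end{equation}
The array $P_{ij}$ and each of its derivatives in $w_{ij}$ is a polynomial in $\gamma_i,\gamma_j,G_{ij}$ plus $O(|w_{ij}|)$, and so is regular. The last claim follows from \eqref{eq:dU}, the locality of $h$, and (iv).
\end{proof}

\subsection{The Moment Bound}

\begin{proposition}\label{P:R}
Fix $\tau>0$ and $k\geq1$. If $z\in\mathcal D$ and $y=\Im z\geq n^{-1+\tau}$, then $\norm{R(z)}_{L^{2k}}\lesssim1/y$.
\end{proposition}

\begin{proof}
The last term of \eqref{eq:R} is $\tO(1/y)$, because $\norm G\leq1/y$. Use \eqref{eq:R} for one factor of $|R|^{2k}$ and apply \eqref{eq:cumulant}. This gives
\[
\E|R|^{2k}=\sum_{l=1}^\ell\frac{\kappa_{l+1}}{l!}\,\E\sum_{i\neq j}\partial_{ij}^l\big(h_iU_{ij}R^{k-1}\bar R^k\big)+\tO\big(y^{-1}\E|R|^{2k-1}+1\big).
\]
Consider a term in which $t$ of the factors $R,\bar R$ are differentiated. By Lemma \ref{L:regular}, it equals $\sum_{i\neq j}K_{ij}U_{ij}$ times the remaining $2k-1-t$ factors, where $\anorm K_y\lesssim y^{-t}$. Lemma \ref{L:dual} and the bound $|\kappa_{l+1}|\leq C/n$ yield
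\[
\E|R|^{2k}\lesssim1+\sum_{t=0}^{2k-1}y^{-t-1}\,\E|R|^{2k-1-t}.
\]
Young's inequality completes the proof.
\end{proof}

\section{Proof of Theorems \ref{Main2}(a) and \ref{Main3}}\label{S5}

\subsection{Proof of Theorem \ref{Main2}(a)}

For $|E|\leq E_*$ and $y>0$, define the smoothed counting function
\[
N_y(E)=\sum_k\Big(\frac12-\frac1\pi\arctan\frac{\mu_k-E}y\Big).
\]
Its derivatives in $y$ and in $E$ are the real and imaginary parts of $\pi^{-1}\tr G(E+iy)$. Put
\[
\widehat N(E)=N_2(E)-\frac n\pi\Re\int_0^2\hat m(E+iy)\,dy .
\]
Let $y_0=n^{-1+\tau}$. By \eqref{eq:entry}, w.o.p.\ each interval of length $y_0$ in $[-E_*-1,E_*+1]$ contains $O(ny_0)$ eigenvalues. Therefore
\[
|N(E)-N_{y_0}(E)|\leq\sum_k\min\big(1,y_0/|\mu_k-E|\big)\lesssim ny_0.
\]
Since $\hat m$ is bounded,
\[
N_{y_0}(E)-\widehat N(E)=-\frac1\pi\Re\int_{y_0}^2R(E+iy)\,dy+O(ny_0).
\]
Proposition \ref{P:R} and a net give $R(E+iy)\prec1/y$ simultaneously for all these $E$ and $y$. As $\tau$ is arbitrary,
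\begin{equation}\label{eq:Nhat}
\sup_{|E|\leq E_*}|N(E)-\widehat N(E)|\prec1.
\end{equation}
Differentiating the definition of $\widehat N$ gives
\begin{equation}\label{eq:Nprime}
\widehat N'(E)=n\hat\rho(E)+\pi^{-1}\Im R(E+2i).
\end{equation}
The last term is $\prec1$, and the claim follows. \qed

\subsection{Proof of Theorem \ref{Main3}}

By the last statement of Lemma \ref{L:entry}, along all segments,
\[
\partial_{ij}N_2(E)=-\frac s\pi\Im\xi^TG(E+2i)\xi=-\frac s\pi\Im(g_i+g_j)(E+2i)
\]
up to an error $\prec1/q$. Integrating \eqref{eq:dmhat} from $E$ to $E+2i$ gives
\[
\partial_{ij}\big(\widehat N(E)-N_2(E)\big)=\frac s\pi\Im(g_i+g_j)(E+2i)-\frac s\pi\Im(g_i+g_j)(E)+\tO(1/q).
\]
On the other hand, $\partial_{ij}\sum_a\psi_E(V_a)=-\frac s\pi\Im(g_i+g_j)(E)$. Hence the derivatives of $\widehat N(E)-\sum_a\psi_E(V_a)$ are $\prec1/q$ along the segments. By \eqref{eq:ES}, this variable differs from its mean by an amount
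\[
\prec\frac{\sqrt n}q=\frac1{\sqrt{p(1-p)}}.
\]
It is $O(n)$-Lipschitz in $E$, so the estimate is uniform in $E$. Finally, \eqref{eq:Nhat} allows us to replace $\widehat N$ by $N$, and $\E\widehat N$ by $\E N$. \qed

\section{Proof of Theorems \ref{Main2}(b) and \ref{Main1}}\label{S6}

\subsection{The Degree Contribution}

Let $\varphi$ be a real function which is bounded together with all its derivatives. Put $\bar\varphi=\varphi-\E\varphi(V_1)$ and $T_\varphi=n^{-1/2}\sum_a\bar\varphi(V_a)$. Define $\Z_n(E)=T_{\psi_E}$.

\begin{lemma}\label{L:degree}
The variable $T_\varphi$ is bounded in every $L^k$. It converges in distribution to a centered normal with variance $\mathcal C(\varphi,\varphi)$. For every $j$, the norm of $\Z_n$ in $C^j[-E_*,E_*]$ is bounded in every $L^k$, and $\Z_n$ converges in distribution to $\Z$ in this space. Moreover,
\begin{equation}\label{eq:linear}
\Big\|\,\big\|\sqrt n(\hat\rho-\E\hat\rho)-\Z_n'\big\|_{C^j[-E_*,E_*]}\Big\|_{L^2}\lesssim1/q.
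\end{equation}
\end{lemma}

\begin{proof}
The moment bound for $T=T_\varphi$ follows from \eqref{eq:ES}. Put $V_b'=V_b-sw_{1b}$ and $T'=n^{-1/2}\sum_{b\neq1}\bar\varphi(V'_b)$. These are independent of row $1$. The variable
\[
\sqrt n(T-T')=\bar\varphi(V_1)+\sum_bsw_{1b}\varphi'(V_b')+\frac12\sum_bw_{1b}^2\varphi''(V_b')+O\Big(\frac1q\sum_bw_{1b}^2\Big)
\]
is bounded in $L^2$. Replacing $w_{1b}^2$ by $1/n$ changes it by $O(1/q)$ in $L^2$. By symmetry, $\E[sw_{1b}\bar\varphi(V_1)]=\E[V_1\varphi(V_1)]/(n-1)$. Expanding $e^{itT}$ around $e^{itT'}$ therefore gives
\begin{align*}
\E\,Te^{itT}&=\sqrt n\,\E\,\bar\varphi(V_1)e^{itT}\\
&=it\,\E\Big[e^{itT'}\Big(\Var\varphi(V_1)+\frac{\E[V_1\varphi(V_1)]}{n-1}\sum_{b\neq1}\varphi'(V'_b)\Big)\Big]+o(1)\\
&=it\,\mathcal C(\varphi,\varphi)\,\E e^{itT}+o(1),
\end{align*}
locally uniformly in $t$. The last step uses the convergence of $V_1$ to $\zeta$, the concentration of $\avg{\varphi'(V)}$, and $\E\zeta\varphi(\zeta)=\E\varphi'(\zeta)$. Solving this differential equation for $\E e^{itT}$ proves the normal limit.

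The moment bound applies to $\varphi=\partial_E^j\psi_E$, uniformly in $E$. Sobolev embedding then gives the $C^j$ bounds and tightness. The normal limit, applied to linear combinations of the $\psi_E$, identifies the limit as $\Z$.

By \eqref{eq:dmhat}, the derivatives of $n\hat m-\omega'\sum_ag_a$ in the variables $w_{ij}$ are $\tO(1/q)$ on $\Omega_2$. By \eqref{eq:ES}, its standard deviation is $\tO(\sqrt n/q)$ throughout $\mathcal D$. Cauchy's formula transfers this bound to $C^j[-E_*,E_*]$. Since $\pi^{-1}\Im(\omega'g_a)(E)=\partial_E\psi_E(V_a)$, we obtain \eqref{eq:linear}.
\end{proof}

\subsection{The GOE Contribution}

We recall the Helffer-Sj\"ostrand formula. Let $\chi$ be real and smooth, supported in an interval of length $O(\eta)$, with $|\chi^{(k)}|\leq C_k\ell_0^{-k}$ for all $k\geq0$ and some $\ell_0\leq\eta$. For any fixed $J$ it has an extension $\tilde\chi$ supported in a rectangle of size $O(\eta)\times2\ell_0$, with $|\bar\partial\tilde\chi(z)|\leq C\ell_0^{-1}|\Im z/\ell_0|^J$. Moreover,
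\begin{equation}\label{eq:HS}
\frac1\pi\int\chi(t)\Im\Gamma(t+i0)\,dt=\frac2\pi\Re\int_{\Im z>0}\bar\partial\tilde\chi(z)\,\Gamma(z)\,d^2z.
\end{equation}
This holds if $\Gamma$ is holomorphic in the upper half of the rectangle and continuous up to the real axis. It also holds if $\Gamma$ is the Stieltjes transform of a finite real measure, in which case the left side is the integral of $\chi$ against that measure.

Let $|E|<E_*$ and $n^{-1+\tau}\leq\eta=o(1)$. Put $f_\eta(t)=f((t-E)/\eta)$ and $\eta_0=n^{-1+\tau/2}$. Taking $\ell_0=\eta$ and $J$ large, we obtain
\begin{equation}\label{eq:F}
F:=\tr f_\eta(H)-n\int f_\eta\hat\rho=\frac2\pi\Re\int_{\Im z\geq\eta_0}\bar\partial\tilde f_\eta(z)R(z)\,d^2z+O(n^{-10}).
\end{equation}
Proposition \ref{P:R} shows that $\norm F_{L^2}\lesssim1$.

\begin{proposition}\label{P:Stein}
Suppose also that $\eta\leq n^{-\tau}$. Let $T=T_\varphi$, and let $\Xi:\mathbb R^2\to\mathbb R$ be smooth, with bounded derivatives of every positive order. Then
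\[
\E\big[F\,\Xi(F,T)\big]=\Sigma(f)\,\E\big[\partial_1\Xi(F,T)\big]+o(1).
\]
The error depends on $\Xi$ only through bounds on $\Xi(0,0)$ and on these derivatives.
\end{proposition}

\begin{proof}
We use typicality with $\tau/3$ in place of $\tau$. Let $\varepsilon$ be a fixed negative power of $n$ that exceeds $2n^{-c}$, $1/q$ and $\sqrt\eta$. Write $\Theta=\Xi(F,T)$, so that $\E|\Theta|\lesssim1$. Throughout, $z$ lies in the support of $\tilde f_\eta$, and $y=\Im z\in[\eta_0,\eta]$. We write $X\simeq Y$ for $X-Y=\tO(\varepsilon/y)$.

Cauchy's estimate applied to \eqref{eq:entry}, together with \eqref{eq:rankone}, gives
\begin{equation}\label{eq:small}
\max_{a,b}|(G^2)_{ab}|\lesssim\varepsilon/y,\qquad\norm{G\one}\lesssim\sqrt n\,\varepsilon/y.
\end{equation}

\emph{Step 1: derivatives of $\Theta$.} For $l\geq1$ we have
\begin{equation}\label{eq:Theta}
\anorm{\partial^l_{ij}\Theta}_y\lesssim1,\qquad\partial^l_{ij}\Theta\lesssim\varepsilon,\qquad\anorm{\partial_{ij}\Theta+2\,\partial_1\Xi\cdot f_\eta'(H)_{ij}}_y\lesssim\varepsilon.
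\end{equation}
Indeed, in the norm $\anorm\cdot_\eta$ the derivatives of $T$ are $O(n^{-1/2})$. Those of $n\int f_\eta\hat\rho$ are $\tO(\eta)$ by Lemma \ref{L:regular}(a).

For $\tr f_\eta(H)$ we differentiate \eqref{eq:HS}. The region below height $\eta_0$ is negligible for large $J$. Above it, Lemma \ref{L:regular}(b) and \eqref{eq:monotone} give $\anorm{\partial^l_{ij}\tr f_\eta(H)}_\eta\lesssim1$. Formulas \eqref{eq:dtr} and \eqref{eq:small} give $\partial^l_{ij}\tr f_\eta(H)\lesssim\varepsilon$, and in the same way $f_\eta'(H)_{aa}\lesssim\varepsilon$. Since
\[
\partial_{ij}\tr f_\eta(H)=sf'_\eta(H)_{ii}+sf'_\eta(H)_{jj}-2f'_\eta(H)_{ij},
\]
the chain rule and \eqref{eq:monotone} give \eqref{eq:Theta}.

\emph{Step 2: two quadratic forms.} Put $v=Gg$. We claim that
\begin{equation}\label{eq:iso}
\E\,\Theta\avg{gv}\simeq0,\qquad\E\,\Theta\avg{Vv}\simeq0.
\end{equation}
Note that $\avg{|v|}\lesssim1/y$, and that $\avg v\simeq0$ by \eqref{eq:small}. The equation $(H-z)v=g$ and \eqref{eq:rankone} give
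\[
v_i/g_i\simeq(Wv)_i-mv_i+(1-s)\avg{Vv}.
\]
Let $a$ be $g$ or $V$, and put $\chi=ag$. In both cases $\chi_i$ is a bounded function of $V_i$ with bounded derivatives. Multiplying by $\chi_i$ and averaging gives
\begin{equation}\label{eq:iso2}
\avg{av}\simeq\frac1n\sum_{i\neq j}w_{ij}\chi_iv_j-m\avg{\chi v}+(1-s)\avg\chi\avg{Vv}.
\end{equation}
Multiply by $\Theta$ and apply \eqref{eq:cumulant}. By \eqref{eq:dG}, $\partial^l_{ij}v_j\lesssim1+|v_i|+|v_j|$. Hence the terms with $l\geq2$ are $\simeq0$. By \eqref{eq:Theta}, so is the term containing $\partial_{ij}\Theta$. The derivative $\partial_{ij}\chi_i$ does not depend on $j$, so its contribution is controlled by $\avg v\simeq0$. Finally,
\[
\partial_{ij}v_j=g_j(v_i-sv_j)+O\big(1+\varepsilon|v_i|+\varepsilon|v_j|\big).
\]
By \eqref{eq:avg}, the term $g_jv_i$ cancels $m\avg{\chi v}$ in \eqref{eq:iso2}. We are left with
\[
\E\,\Theta\avg{av}\simeq\E\,\Theta\avg\chi\,\iota,\qquad\iota=(1-s)\avg{Vv}-s\avg{gv}.
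\]
By \eqref{eq:avg} and \eqref{eq:beta}, up to $\tO(1/q)$ the average $\avg\chi$ equals $\beta$ when $a=g$, and $1+\omega m=-\beta$ when $a=V$. Combining the two cases gives $\E\,\Theta\iota\simeq-\beta\,\E\,\Theta\iota$. Since $|1+\beta|\geq\nu$, we get $\E\,\Theta\iota\simeq0$, and \eqref{eq:iso} follows.

\emph{Step 3: expansion of $\E R\Theta$.} By \eqref{eq:h} and \eqref{eq:small}, the last term of \eqref{eq:R} is $\simeq(1-s)\omega'\avg{Vv}$. It is therefore negligible by \eqref{eq:iso}. Apply \eqref{eq:cumulant} to the first term. The terms with $l\geq2$ are $\tO(1/(qy))$, by Lemmas \ref{L:dual} and \ref{L:regular} and by \eqref{eq:Theta}. Thus
\begin{equation}\label{eq:two}
\E R\Theta\simeq\E\,\frac\Theta n\sum_{i\neq j}\partial_{ij}(h_iU_{ij})+\E\,\frac1n\sum_{i\neq j}h_iU_{ij}\,\partial_{ij}\Theta.
\end{equation}

We show that the first term is $\simeq0$. Differentiating the systems \eqref{eq:system} for $\hat g$ and $x$ once gives
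\[
\partial_{ij}h_i=\sum_bB_{ib}(G_{bi}-sG_{bj})^2+B'_{ii}+B'_{ij}+\tO(|w_{ij}|).
\]
Here the matrices $B,B'$ do not depend on $(i,j)$, and $\norm B_\infty+\norm{B'}_\infty\lesssim1$. Expand the square, and recall that the off-diagonal entries of $G$ are at most $\varepsilon$. Together with \eqref{eq:P}, this gives
\[
\partial_{ij}(h_iU_{ij})=\big(a_i+a_i'G_{ij}-sh_i\gamma_j+K'_{ij}\big)U_{ij},
\]
where $a_i,a_i'\lesssim1$ and
\[
K'_{ij}\lesssim\varepsilon\sum_b|B_{ib}||G_{bj}|+|B_{ij}|+|B'_{ij}|+|w_{ij}|.
\]
Each row of $K'$ has Euclidean norm $\tO(\varepsilon/\sqrt y)$. So $K'$ contributes $\simeq0$ by the Cauchy-Schwarz inequality. In the other three terms, Lemma \ref{L:dual} lets us replace $U_{ij}$ by $G_{ij}$. Up to diagonal terms of size $\tO(1)$, they become
\[
\frac1na^TG\one+\frac1n\sum_ia_i'(G^2)_{ii}-\frac snh^TG\gamma\simeq-s\omega'\avg{gv},
\]
by \eqref{eq:small} and \eqref{eq:h}. Now \eqref{eq:iso} shows that the first term of \eqref{eq:two} is $\simeq0$.

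\emph{Step 4: the covariance.} By \eqref{eq:Theta} and Lemma \ref{L:dual},
\[
\frac1n\sum_{i\neq j}h_iU_{ij}\,\partial_{ij}\Theta\simeq-2\,\partial_1\Xi\cdot\frac1n\sum_ih_i\,\phi(H)_{ii},\qquad\phi(t)=\frac{f_\eta'(t)}{t-z}.
\]
Apply \eqref{eq:HS} with $\ell_0=y$ to the real and imaginary parts of $\eta y\phi$. By \eqref{eq:entry},
\[
\phi(H)_{ii}\simeq\frac1\pi\int\phi(t)\Im g_i(t)\,dt.
\]
We have $\avg{|g(E)|^2}=\Im\avg{g(E)}/\Im\omega(E)=1+\tO(\varepsilon)$. For $t$ in the support of $\phi$, it follows from \eqref{eq:h}, \eqref{eq:avg} and \eqref{eq:beta} that
\[
\avg{h\Im g(t)}=\omega'(E)\,\frac{\beta(E)-1}{2i}+\tO(\varepsilon)=-\frac1{2i}+\tO(\varepsilon).
\]
Since $\int|\phi|\leq C/y$, we conclude that
\[
\E R(z)\Theta\simeq\Gamma(z)\,\E\,\partial_1\Xi,\qquad\Gamma(z)=\frac1{\pi i}\int\frac{f_\eta'(t)}{t-z}\,dt.
\]
Insert this into \eqref{eq:F}. The errors integrate to $\tO(\varepsilon)$. By \eqref{eq:HS}, the coefficient of $\E\,\partial_1\Xi$ is, up to $o(1)$,
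\[
\frac1\pi\int f_\eta(t)\Im\Gamma(t+i0)\,dt=\frac1{\pi^2}\int f(t)\ \mathrm{p.v.}\!\int\frac{f'(t')}{t-t'}\,dt'\,dt .
\]
Integration by parts in $t'$ and symmetrization show that this equals $\Sigma(f)$.
\end{proof}

\subsection{Proof of Theorem \ref{Main2}(b)}

Apply Proposition \ref{P:Stein} to the real and imaginary parts of $e^{i(tF+t'T)}$, and solve the resulting differential equation in $t$. This gives
\begin{equation}\label{eq:joint}
\E e^{i(tF+t'T)}=e^{-t^2\Sigma(f)/2}\,\E e^{it'T}+o(1).
\end{equation}
The case $t'=0$ is the claim. \qed

\subsection{Proof of Theorem \ref{Main1}}

Choose $E_*>|E|$, and put $\varphi=\partial_E^{r+1}\psi_E$. This is a rational function of $v$. It has a pole of order exactly $r+1$ at $\omega(E)$, because $\omega'(E)\neq0$. It is therefore not constant, and $\sigma_r(E)^2=\mathcal C(\varphi,\varphi)>0$.

Let $T=T_\varphi=\Z_n^{(r+1)}(E)$. Expand $\hat\rho-\E\hat\rho$ around $E$. The moments of $f$ of order less than $r$ vanish, so Lemma \ref{L:degree} gives
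\[
Y_n-\E Y_n=(F-\E F)+\sqrt n\,\eta^{r+1}\big(M_rT+\mathcal R_n\big),\qquad\norm{\mathcal R_n}_{L^2}\to0.
\]
Decrease $\tau$ so that $\tau<1/(2r+2)$. By passing to subsequences, it suffices to treat two cases.

If $\eta>n^{-\tau}$, then $\sqrt n\,\eta^{r+1}$ exceeds a positive power of $n$, while $\norm F_{L^2}\lesssim1$. The theorem then follows from Lemma \ref{L:degree}.

If $\eta\leq n^{-\tau}$, then \eqref{eq:joint} and Lemma \ref{L:degree} show that $(F,T)$ converges to a pair of independent centered normals with variances $\Sigma(f)$ and $\sigma_r(E)^2$. Proposition \ref{P:Stein} with affine $\Xi$ gives $\E F\to0$, $\E F^2\to\Sigma(f)$ and $\E FT\to0$. Lemma \ref{L:degree} gives $\E T^2\to\sigma_r(E)^2$. The variance formula and the normal limit follow. \qed

\section{Proof of Theorem \ref{Main4}}\label{S7}

Choose $E_*>1+\max_{t\in I}|E_t|$, and put $\bar N=\E\widehat N/n$. By \eqref{eq:entry} and \eqref{eq:avg}, the Stieltjes transform of the empirical distribution of the $\mu_k$ converges to $m$ on an open set. This distribution therefore converges weakly to $\rho$ in probability. With \eqref{eq:Nhat} and \eqref{eq:Nprime}, this shows that
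\[
\bar N(E)\to\int_{-\infty}^E\rho,\qquad\bar N'(E)\to\rho(E),
\]
uniformly for $|E|\leq E_*$.

Consider the indices $k$ within distance one of $nI$, and define $\bar\mu_k$ by $\bar N(\bar\mu_k)=k/n$. Then $\bar\mu_k-E_{k/n}\to0$ uniformly in $k$. Theorem \ref{Main3} and \eqref{eq:Nhat} give
\[
\sup_{|E|\leq E_*}\big|N(E)-n\bar N(E)-\sqrt n\,\Z_n(E)\big|\prec\sqrt n/q.
\]
In particular, w.o.p.\ all the $\mu_k$ under consideration lie in $(-E_*,E_*)$. Since $N(\mu_k-)<k\leq N(\mu_k)$, we obtain
\[
\max_k\big|\sqrt n\big(\bar N(\mu_k)-\bar N(\bar\mu_k)\big)+\Z_n(\mu_k)\big|\prec1/q.
\]
The $\mu_k$ are always bounded by a power of $n$. The mean value theorem and the $C^1$ bound of Lemma \ref{L:degree} therefore give
\[
\max_k\Big|\sqrt n(\mu_k-\bar\mu_k)+\frac{\Z_n(E_{k/n})}{\rho(E_{k/n})}\Big|\to0\qquad\text{in }L^2.
\]
As $\Z_n$ is centered, taking expectations shows that $\bar\mu_k$ may be replaced by $\E\mu_k$. Since $\sqrt n(\mu_k-\E\mu_k)=(\lambda_k-\E\lambda_k)/\sqrt{p(1-p)}$, Lemma \ref{L:degree} proves the first claim.

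Now put $c_k=\mu_k-\E\mu_k$ for $k/n\in I$, so that $Z_n=\sum c_kX_k$. We have shown that $\max|c_k|\to0$ in probability. We have also shown that $n^{-1/2}\sum c_k$ and $\sum c_k^2$ converge in distribution to $\int_I\mathcal W$ and $\int_I\mathcal W^2$, respectively. Given the graph, $Z_n/\sqrt n$ has mean $(\E X)\,n^{-1/2}\sum c_k$ and variance $\sigma^2n^{-1}\sum c_k^2$. This proves (a).

If $\E X=0$, then the conditional characteristic function of $Z_n$ is
\[
\prod_k\E_Xe^{itc_kX}=\exp\Big(-\frac{\sigma^2+o(1)}2\,t^2\sum_kc_k^2\Big)
\]
when $\max|c_k|\to0$. Taking expectations proves (b). \qed

\section{Closing Remarks and Open Questions}\label{S8}

Our results are confined to bounded energies, where $\Im\omega$ is bounded below. They also use \eqref{eq:assumption} in two essential places: to truncate the cumulant expansion at a fixed order, and to pass from the Euclidean norm to the maximum norm in Lemma \ref{L:tree}. The limiting formulas contain no trace of $p$, which suggests that a much weaker assumption should suffice.

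\begin{problem}
Does Theorem \ref{Main1} remain true when $np$ is a power of $\log n$?
\end{problem}

Theorem \ref{Main2}(a) and Lemma \ref{L:degree} give a normal limit for the number of eigenvalues in $[E,E+\eta]$ when $n^{-1/2+\epsilon}\leq\eta=o(1)$. For shorter intervals, the error $n^\epsilon$ hides the logarithmic contribution of the GOE.

\begin{problem}
For $n^{-1+\tau}\leq\eta=o(1)$, is the variance of $N(E+\eta)-N(E)$ asymptotic to $\frac2{\pi^2}\log(n\eta)+n\eta^2\sigma_0(E)^2$?
\end{problem}

\end{document}
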